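# Adjusted Slowly Annealed Langevin Dynamics: High-Accuracy Sampling and Training-Free Guided Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Nitanda, Bu, Lyu and Veeravalli proved that Slowly Annealed Langevin Dynamics (SALD) reaches reverse KL error $\varepsilon^2$ with $O(\varepsilon^{-6})$ score evaluations. They assume Lipschitz scores, a velocity field with a quadratic exponential moment, and a log-Sobolev inequality on part of the path. We show that $\mathrm{polylog}(1/\varepsilon)$ score evaluations suffice under these assumptions. Our sampler follows the path with a polylogarithmic slowdown and then accepts or rejects the whole trajectory. For $L$-Lipschitz scores in dimension $d$ and path complexity $\mathcal A$, the leading term $(L\sqrt d\,\mathcal A)^2\varepsilon^{-6}$ becomes $\widetilde O((L\sqrt d\,\mathcal A)^{4/3})$, or $\widetilde O(L\sqrt d\,\mathcal A)$ when unnormalized densities can also be evaluated. The result extends to velocity-aware guided generation, where $\mathcal A$ measures only the correction induced by the guide.

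## 1 Introduction

Annealing replaces a hard sampling problem by a path of distributions $(\pi_t)_{t\in[0,T]}$ that ends at the target. Guo, Tao and Chen [2] showed that Langevin dynamics can follow such a path, without isoperimetry, if it is traversed slowly enough. Nitanda et al. [1] proved a reverse-KL counterpart that tolerates a mismatched initial law. They also introduced Velocity-Aware SALD (VA-SALD) for guiding a pretrained generative model. Both papers obtain the complexity $O(\varepsilon^{-6})$.

The faster rates that we know of require more structure. Annealed underdamped dynamics attains $\widetilde O(\varepsilon^{-2})$ in total variation for strongly log-concave paths [4]. The tracking bounds of [5, 6] assume a log-Sobolev inequality (LSI) at every time. Polylogarithmic rates are known when the target itself has good isoperimetry [7, 9], or when the path is the Gaussian noising of the target [7, 8]. A general annealing path has none of these properties, and neither does a guided diffusion path.

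In this work we obtain a polylogarithmic rate in the setting of [1]. There, slowdown has to push the bias below $\varepsilon$. We use it only to keep the importance weight of a trajectory between two constants with overwhelming probability. A rejection test then removes the bias.

Our contributions are the following.

- We give a score-only sampler, Adjusted SALD, that attains $\mathrm{KL}(\cdot\|\pi_T)\le\varepsilon^2$ with $\mathrm{polylog}(1/\varepsilon)$ queries (Theorem 1). It also lowers the powers of dimension, smoothness and path complexity in the leading term of [1, Theorem 2].
- We prove the corresponding result for VA-SALD, without evaluating derivatives of the reference field (Theorem 2).
- We prove exponential concentration of annealed importance weights with no mixing assumption (Theorem 3). This is the main step.

## 2 Problem Setup and Methods

### 2.1 Slowly Annealed Langevin Dynamics [1, 2]

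Let $(\pi_t)_{t\in[0,T]}$ be a weakly continuous path of positive $C^1$ densities on $\mathbb R^d$, with scores $s_t=\nabla\log\pi_t$. Suppose that, in the sense of distributions,
$$\partial_t\pi_t+\nabla\cdot(\pi_tv_t)=0,\qquad v_t=c_t+m_t .$$
The *reference field* $c$ is known, and the Borel *correction field* $m$ is unknown. A *query* returns $s_t(x)$ or $c_t(x)$ at one point $(t,x)$.

With slowdown $r\ge1$ and noise level $\sqrt2$, VA-SALD is
$$\mathrm dX_u=\big(r^{-1}c_{u/r}+s_{u/r}\big)(X_u)\,\mathrm du+\sqrt2\,\mathrm dB_u,\qquad X_0\sim\rho_0 .\tag{1}$$
SALD is the case $c=0$. In guided generation $\pi_t\propto p_te^{-f_t}$, where $p_t$ is a pretrained marginal and $f_t$ is a guide, and $c_t$ is built from the pretrained velocity.

### 2.2 Adjusted SALD

Write $\gamma_h$ for the density of $\mathcal N(0,hI_d)$, and $\gamma=\gamma_1$. Fix $h>0$ and $N\in\mathbb N$, and put $\tau=T/N$ and $t_k=k\tau$. We abbreviate $\pi_{t_k},s_{t_k}$ to $\pi_k,s_k$.

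**Langevin step.** We use the proximal sampler [10]. From $x$, draw $y\sim\mathcal N(x,hI_d)$, and then draw from
$$\nu_k(\cdot\mid y)\propto\pi_k(\cdot)\,\gamma_h(y-\cdot).$$
This kernel is reversible for $\pi_k$. Appendix B recalls how to implement it with scores.

**Transport step.** With $\bar c=c_{t_{k-1}+\tau/2}$, define $\Phi_k(x,\zeta)=(x',\zeta')$ by
$$w=x+\sqrt h\,\zeta+\tfrac\tau2\bar c(x),\qquad x'=x+\tau\bar c(w),\qquad x'+\sqrt h\,\zeta'=w+\tfrac\tau2\bar c(x').\tag{2}$$
In the coordinates $(x,x+\sqrt h\zeta)$ this is a product of three shears. It therefore preserves volume, and replacing $\bar c$ by $-\bar c$ gives its inverse. For SALD, $\Phi_k$ is the identity.

**Sweep.** Start from $X_0$. For $k=1,\dots,N$, draw independent $\zeta_k,\xi_k\sim\gamma$ and set
$$(X_k',\zeta_k')=\Phi_k(X_{k-1},\zeta_k),\qquad Y_k=X_k'+\sqrt h\,\xi_k,\qquad X_k\sim\nu_k(\cdot\mid Y_k).$$
The sweep stops at $X_N'$. It discretizes (1) with $r=h/\tau$. Its log-weight is $W=W_N$, where
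$$W_j=\sum_{k\le j}\phi_k,\qquad \phi_k=\log\frac{\pi_k(X_k')\,\gamma(\zeta_k')}{\pi_{k-1}(X_{k-1})\,\gamma(\zeta_k)} .$$

**Estimating weights from scores.** Let $\hat Y_k=Y_k+hs_k(Y_k)$, and write $X_k=\hat Y_k+\sqrt h\,a_k$ and $X_k'=\hat Y_k+\sqrt h\,b_k$. Define
$$g_k(z)=\log\pi_k(\hat Y_k+\sqrt hz)-\sqrt h\langle s_k(Y_k),z\rangle,\qquad F_k(\theta)=g_k(a_k\cos\theta+b_k\sin\theta).$$
Regrouping the terms of $W$ gives
$$W=\log\frac{\pi_T(X_N')}{\pi_0(X_0)}+\sum_{k=1}^{N-1}\Big(\langle s_k(Y_k),X_k'-X_k\rangle+\int_0^{\pi/2}F_k'\,\mathrm d\theta\Big)-\frac12\sum_{k=1}^N\big(|\zeta_k'|^2-|\zeta_k|^2\big).$$
Consider the difference $\Delta=W-W^\circ$ between two sweeps. Each of its two endpoint terms has the form
$$\log\pi_t(x)-\log\pi_t(x^\circ)=\int_0^1\langle s_t(x^\circ+u(x-x^\circ)),x-x^\circ\rangle\,\mathrm du .$$
Evaluating any of these integrands costs one query. Divide each $\theta$-interval into $n_1$ equal cells and each $u$-interval into $n_2$ equal cells. Riemann sums with one independent uniform point per cell give an unbiased estimate $\hat\Delta$ of $\Delta$.

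**Algorithm (Adjusted SALD).** The parameters are set in (4) below. One of them is a time $t_*$ at which an LSI holds. Discard $[0,t_*)$ and relabel time so that $t_*=0$.

1. Initialize every sweep with a fresh draw from $\rho_0$, followed by $N_0$ proximal steps for $\pi_0$ of size $h_0$.
2. Run one *pilot* sweep. Its log-weight is denoted by $W^\circ$.
3. Run up to $\lceil100\ell\rceil$ further sweeps. For each, draw $J\sim\mathrm{Poisson}(6)$ and $J$ independent estimates $\hat\Delta_j$ of $W-W^\circ$. Accept with probability $\prod_{j\le J}(3+\mathrm{clip}\,\hat\Delta_j)/6$, where clip is the projection onto $[-3,3]$.
4. Select the endpoint of the first accepted sweep. Select $0$ if there is none, or as soon as the sum of the $J$'s exceeds $2000\ell$.
5. Project the selected point onto the centered ball of radius $Re^{\ell/8}$, add $\mathcal N(0,\sigma^2I_d)$ noise, and return the result.

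## 3 Convergence Analysis of Adjusted SALD

**Definition 1.** A density $\pi$ satisfies the LSI with constant $\lambda>0$ if $\mathrm{KL}(\rho\|\pi)\le\frac1{2\lambda}\mathbb E_\rho|\nabla\log(\rho/\pi)|^2$ for all smooth densities $\rho$.

For a time-dependent field $g$, the $\alpha$-complexity of [1] is
$$\mathcal A_\alpha(\pi,g)=\int_0^T\alpha^{-1}\log\mathbb E_{\pi_t}e^{\alpha|g_t|^2}\,\mathrm dt .$$
We work with the sub-Gaussian norm $\|U\|_\psi=\inf\{K>0:\mathbb Ee^{|U|^2/K^2}\le2\}$ and with
$$\bar{\mathcal A}(g)=T\int_0^T\|g_t\|_{\psi(\pi_t)}^2\,\mathrm dt .$$
If $E=\alpha^{-1}\log\mathbb Ee^{\alpha|U|^2}$ and $K^2=2(E+1/\alpha)$, Jensen's inequality gives $\mathbb Ee^{|U|^2/K^2}\le e^{E/K^2}<2$. Hence
$$\bar{\mathcal A}(g)\le2T\big(\mathcal A_\alpha(\pi,g)+T/\alpha\big)\qquad\text{for every }\alpha>0.\tag{3}$$

**Assumption 1.** There is a measurable $M\ge0$ such that, for all $x,y,t,t'$,
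$$|s_t(x)-s_t(y)|\le L|x-y|,\qquad |s_t(x)-s_{t'}(x)|\le L'|t-t'|(1+M(x)).$$
The quantities $\bar{\mathcal A}(m)$ and $\bar{\mathcal A}(1+M)$ are finite. For one time $t_*\in[0,T)$, $\pi_{t_*}$ satisfies the LSI with constant $\lambda$.

Let $R$ be an upper bound on $(\mathbb E_{\rho_0}|X|^2)^{1/2}$ and on $\sup_t(\mathbb E_{\pi_t}|X|^4)^{1/4}$. The latter is finite by Lemma 3. The law $\rho_0$ may be a point mass.

**Theorem 1.** *Let $c=0$, suppose that Assumption 1 holds, and let $\varepsilon\in(0,1)$. Put*
$$\mathcal K=1+L\sqrt d\,\big(\lambda^{-1}+\bar{\mathcal A}(v)\big)+L'\sqrt{\bar{\mathcal A}(v)\,\bar{\mathcal A}(1+M)},\qquad \ell\asymp\log\frac{\mathcal Kd(2+LR^2)}{\varepsilon}.$$
*The output law $\rho$ of Adjusted SALD satisfies $\mathrm{KL}(\rho\|\pi_T)\le\varepsilon^2$, and every execution makes*
$$O\big(\mathcal K^{4/3}\ell^7\big)$$
*score queries. If $\log\pi_t$ can also be evaluated up to an additive constant depending on $t$, then $O(\mathcal K\ell^6)$ evaluations suffice in total. The implied constants are universal.*

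**Comparison with the unadjusted analysis.** The complexity bound that follows [1, Theorem 2] assumes:

- the two Lipschitz conditions above, with $L_{\pi,\mathrm{time}}=L'/r$;
- finite $\alpha$-complexities of $v$, $1+M$ and the score;
- $\Lambda=\int_0^TC_t^{\mathrm{LSI}}\,\mathrm dt>0$, where $C_t^{\mathrm{LSI}}\ge0$ is the LSI constant of $\pi_t$.

These imply Assumption 1, by (3) and because $C^{\mathrm{LSI}}_{t_*}\ge\Lambda/T$ for some $t_*<T$. The terms involving $L\sqrt d$ compare as follows, up to logarithmic factors. The quantity $T/\alpha$ enters [1] through the factor $e^{T/(r\alpha)}$.

| Method | Oracle | Evaluations |
|---|---|---|
| Euler SALD [1] | scores | $\big[L\sqrt d\,T(\Lambda^{-1}+T/\alpha+\mathcal A_\alpha\varepsilon^{-2})\big]^2\varepsilon^{-2}$ |
| Theorem 1 | scores | $\big[L\sqrt d\,T(\Lambda^{-1}+T/\alpha+\mathcal A_\alpha)\big]^{4/3}$ |
| Theorem 1 | scores and values | $L\sqrt d\,T(\Lambda^{-1}+T/\alpha+\mathcal A_\alpha)$ |

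The isoperimetry of $\pi_T$ plays no role. For example, let $\pi_t=\frac12\mathcal N(ta,I_d)+\frac12\mathcal N(-ta,I_d)$ on $[0,1]$. Then $v_t(x)=a\tanh(t\langle a,x\rangle)$, and one can take $\lambda=1$, $L=1+|a|^2$, $L'=2|a|$ and $M=0$. Thus $\mathcal K$ is polynomial in $|a|$, while the LSI constant of $\pi_1$ is exponentially small in $|a|^2$.

No analysis of the unadjusted Euler scheme can give a polylogarithmic bound.

**Proposition 1.** *Let $d=T=1$, $\pi_t=\mathcal N(t,1)$ and $\rho_0=\pi_0$. Euler SALD with $K$ steps of size $\eta\le1$ and slowdown $r=K\eta\ge1$ has terminal reverse KL error at least $1/(16K)$.*

*Proof.* The iterates $X_{k+1}=(1-\eta)X_k+\eta k/K+\sqrt{2\eta}\,\xi_k$ are Gaussian. The terminal mean falls short of $1$ by $b=(1-(1-\eta)^K)/r\ge1/(2r)$. The variance exceeds $1$ by $x=\frac{\eta}{2-\eta}(1-(1-\eta)^{2K})\in[\eta/4,1]$. The error is
$$\tfrac12\big(b^2+x-\log(1+x)\big)\ge\tfrac12(b^2+x^2/4)\ge bx/2\ge1/(16K).\qquad\square$$

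## 4 Convergence Analysis of Velocity-Aware Adjusted SALD

For a nonzero reference field we add the hypotheses on $c$ from the discrete-time analysis of VA-SALD [1, Theorem 4].

**Assumption 2.** $\bar{\mathcal A}(c)<\infty$, and for all $x,y,t,t'$,
$$|c_t(x)-c_t(y)|\le L_c|x-y|,\qquad |c_t(x)-c_{t'}(x)|\le L_c'|t-t'|(1+M(x)).$$

Define
$$\mathcal A=\bar{\mathcal A}(m),\qquad \mathcal B=L^2\bar{\mathcal A}(c)+L'^2\bar{\mathcal A}(1+M),\qquad \mathcal C=T^2\big(L_c^2\bar{\mathcal A}(c)+L_c'^2\bar{\mathcal A}(1+M)\big),$$
$$\mathcal K=1+L\sqrt d\,(\lambda^{-1}+\mathcal A)+\sqrt{\mathcal A\mathcal B}+T^2L_c^2d+\sqrt{L\bar{\mathcal A}(c)}+(L\sqrt d\,\mathcal C)^{1/3}+(\mathcal B\mathcal C)^{1/4}.$$
For $c=0$ this is the $\mathcal K$ of Theorem 1. Upper bounds may be used in place of $T$ and the complexities in these formulas. In particular, discarding $[0,t_*)$ does no harm.

Choose large universal constants $C_0,C_1,C_2$, in this order, and set
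$$\begin{gathered}
\ell=C_2\log\frac{\mathcal Kd(2+LR^2)}\varepsilon,\qquad h_0=\frac1{C_0L\sqrt d\,\ell},\qquad h=\min\Big\{h_0,\frac{\mathcal K}{\mathcal B}\Big\},\qquad \sigma^2=\frac{\varepsilon^2}{12Ld},\\
N=\lceil C_1\mathcal K\ell^4\rceil,\quad N_0=1+\Big\lceil\frac{3\ell}{\lambda h_0}\Big\rceil,\quad n_1=\lceil C_1(N\ell)^{1/3}\rceil,\quad n_2=\lceil C_1\mathcal K^{4/3}\ell\rceil .
\end{gathered}\tag{4}$$

**Theorem 2.** *Under Assumptions 1 and 2, for $\varepsilon\in(0,1)$, Adjusted SALD with parameters (4) satisfies $\mathrm{KL}(\rho\|\pi_T)\le\varepsilon^2$ and makes $O(\mathcal K^{4/3}\ell^7)$ queries on every execution. If unnormalized log-densities are available, one may take $\hat\Delta=\Delta$, and $O(\mathcal K\ell^6)$ evaluations suffice.*

Theorem 1 is a special case. Theorem 2 allows any reference field satisfying Assumption 2, so it covers both guidance options of [1]. The factor $L\sqrt d$ multiplies the complexity of $m$ rather than that of $c+m$, which preserves the benefit of velocity awareness.

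Call a sweep *ideal* if $X_0\sim\pi_0$ and its proximal steps are exact. Let $Q$ be its law. The proof of Theorem 2 rests on the following result, which does not use the LSI.

**Theorem 3.** *The measure $P=e^WQ$ is a probability measure under which $X_N'\sim\pi_T$. Under the assumptions and parameters of Theorem 2,*
$$Q(W_j<-1)\le e^{-\ell}\quad(1\le j\le N),\qquad P(W>1)\le e^{-\ell}.$$

## Conclusion and Discussion

The exponential moment that [1] uses to close a KL differential inequality also makes trajectory weights concentrate. This reduces the dependence on accuracy from $\varepsilon^{-6}$ to a power of $\log(1/\varepsilon)$, for both SALD and VA-SALD.

There are three limitations. First, the sampler takes $t_*$ as a parameter, whereas the tuning in [1] needs only $\Lambda$. Second, as in [1], the scores are exact, and we do not analyze learned scores. Third, we do not claim that the exponent $4/3$ or the powers of $\ell$ are optimal.

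---

# Appendix

## A Other Related Work

**Annealed importance weights.** The weight $e^W$ and its interpretation through time reversal are classical [12, 13]. So are the use of a reference flow [14] and the acceptance or rejection of whole trajectories [15].

The closest precursor of Theorem 3 is [3, Theorem 2]. It controls the weight of the continuous-time dynamics with probability $3/4$ in terms of the $L^2$ action. We take from [2, 3] the idea of comparing with a process that has the exact marginals. Our exponential bound for the discrete chain comes from a splitting into forward and backward martingales, in the spirit of [17].

**Corrections that use only scores.** The Poisson product in step 3 and the integration of scores along a quarter circle follow [7], where they serve a single Gaussian tilt. Score line integrals are also used in [16] to correct individual Langevin steps. Here the errors of $N$ integrals accumulate, and Lemma 6 is what keeps their total cost near $N^{4/3}$.

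The shears in (2) are additive coupling layers [18]. Lemma 4 is a smoothing estimate of the kind studied in [19].

## B Auxiliary Lemmas

The constants in $\lesssim$, and those denoted by $C$, are universal and do not depend on $C_0,C_1,C_2$. We use $\|U\|_p\lesssim\sqrt p\,\|U\|_\psi$ freely. The 2-Wasserstein distance is $\mathcal W_2$. By (4), $Lh\le1/2$ and $\tau L_c\le1$.

**Lemma 1 (known results).**

1. *[20, Theorem 8.2.1] If $\int_0^T\mathbb E_{\pi_t}|v_t|^2\mathrm dt<\infty$, there is a random absolutely continuous curve $\omega$ with $\omega_t\sim\pi_t$ for all $t$ and $\dot\omega_t=v_t(\omega_t)$ for a.e. $t$.*
2. *[21] Martingale differences $V_k$ satisfy $\|\sum_kV_k\|_p^2\le(p-1)\sum_k\|V_k\|_p^2$ for $p\ge2$.*
3. *[11, Theorem 3] If $\pi$ satisfies the LSI with constant $\lambda$, an exact proximal step of size $h$ multiplies $\mathrm{KL}(\cdot\|\pi)$ by at most $(1+\lambda h)^{-2}$.*
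4. *[7, Theorems 3.1 and 3.3] Let $s=\nabla\log\pi$ be $L$-Lipschitz, $\ell\ge1$ and $h^{-1}\ge CL(\sqrt{d\ell}+\ell)$. Let $\nu\propto\pi\,\gamma_h(y-\cdot)$. Given $x_+$ with $|y+hs(x_+)-x_+|\le\sqrt{dh}$, first-order rejection sampling returns a point whose law $\hat\nu$ satisfies $\chi^2(\nu\|\hat\nu)\le e^{-2\ell}$. With probability at least $1-e^{-\ell}$ it makes $O(\ell)$ queries.*

**Implementation of a proximal step.** Obtain $x_+$ by iterating the $\frac12$-contraction $x\mapsto y+hs(x)$ from $y$, $\lceil2\ell\rceil$ times. Then run the sampler of item 4, stopping it after $O(\ell)$ queries. If
$$h|s(y)|^2\le e^{2\ell},\tag{5}$$
the residual at $x_+$ is at most $2^{-2\ell}h|s(y)|\le\sqrt h$. The total variation (TV) error of the step is then at most $2e^{-\ell}$. The same holds with $h_0$ in place of $h$.

**Lemma 2.** *Let $\mu\propto e^{-V}$ with $V$ $\frac12$-strongly convex, and let $f$ be locally Lipschitz and integrable. Under $\mu$, for $p\ge2$,*
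$$\|f-\mathbb Ef\|_p\lesssim\sqrt p\,\|\nabla f\|_p,\qquad \mathbb Ee^{f-\mathbb Ef}\le\mathbb Ee^{3|\nabla f|^2}.$$

*Proof.* By [22], $\mu$ is the image of the standard Gaussian under a $\sqrt2$-Lipschitz map $\mathsf T$. For convex $\Psi$ and independent standard Gaussians $Z,Z'$, the Maurey–Pisier inequality [23] states that
$$\mathbb E\Psi(F(Z)-\mathbb EF)\le\mathbb E\Psi\big(\tfrac\pi2\langle\nabla F(Z),Z'\rangle\big).$$
Apply it to $F=f\circ\mathsf T$ with $\Psi=|\cdot|^p$ and $\Psi=\exp$, and integrate out $Z'$. $\square$

**Lemma 3.** *For every $t$,*
$$\mathbb E_{\pi_t}e^{3|s_t|^2/(8L)}\le2^d,\qquad \|s_t\|^2_{\psi(\pi_t)}\le\tfrac83Ld,\qquad \mathbb E_{\pi_t}|s_t|^2\le2Ld .$$
*Moreover $\lambda\le2L$, and $\|X-\bar x\|_{\psi(\pi_t)}\lesssim\mathcal K/\sqrt L$, where $\bar x$ is the mean of $\pi_{t_*}$.*

*Proof.* The map $\Psi(x)=x+s_t(x)/(2L)$ is a bi-Lipschitz bijection with Jacobian at least $2^{-d}$. Smoothness gives $\pi_t\circ\Psi\ge\pi_te^{3|s_t|^2/(8L)}$. A change of variables proves the first bound, and Jensen's inequality gives the next two.

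Under $\pi_{t_*}$, the LSI implies $\mathbb E|X-\bar x|^2\le d/\lambda$. Herbst's argument, applied to each coordinate, gives $\|X-\bar x\|_\psi\lesssim\sqrt{d/\lambda}$. Integration by parts gives
$$d=-\mathbb E\langle X-\bar x,s_{t_*}(X)\rangle\le d\sqrt{2L/\lambda},$$
so $\lambda\le2L$. Finally, integrating along the curve $\omega$ of Lemma 1,
$$\|\omega_t-\bar x\|_\psi\lesssim\sqrt{d/\lambda}+\sqrt{\mathcal A}+\sqrt{\bar{\mathcal A}(c)}\lesssim\mathcal K/\sqrt L.\qquad\square$$

Joint convexity of KL, applied to an optimal coupling, gives
$$\mathrm{KL}(\mu*\gamma_h\|\pi*\gamma_h)\le\mathcal W_2^2(\mu,\pi)/(2h).\tag{6}$$

**Lemma 4.** *If $L\sigma^2\le1/2$ and $w=\mathcal W_2(\mu,\pi_T)$, then $\mathrm{KL}(\mu*\gamma_{\sigma^2}\|\pi_T)\le w^2/\sigma^2+6L\sigma^2d$.*

*Proof.* By smoothness, with $\xi\sim\gamma$,
$$\log\frac{\pi_T*\gamma_{\sigma^2}}{\pi_T}(y)\le\log\mathbb Ee^{\sigma\langle s_T(y),\xi\rangle+L\sigma^2|\xi|^2/2}\le L\sigma^2d+\sigma^2|s_T(y)|^2 .$$
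By Lemma 3, $\mathbb E_{\mu*\gamma_{\sigma^2}}|s_T|^2\le4Ld+2L^2(w^2+\sigma^2d)$. Integrate the display against $\mu*\gamma_{\sigma^2}$ and add (6). $\square$

## C Analysis of the Weights

### C.1 Time reversal

The $\Phi_k$ preserve volume, so $Q$ has density
$$\pi_0(X_0)\prod_{k=1}^{N}\gamma(\zeta_k)\prod_{k=1}^{N-1}\gamma_h(Y_k-X_k')\,\nu_k(X_k\mid Y_k)$$
whether each transport step is described by $(X_{k-1},\zeta_k)$ or by $(X_k',\zeta_k')$. The product $\pi_k(x')\gamma_h(y-x')\nu_k(x\mid y)$ is symmetric in $x,x'$. Hence $P=e^WQ$ has density
$$\pi_T(X_N')\prod_{k=1}^{N}\gamma(\zeta_k')\prod_{k=1}^{N-1}\gamma_h(Y_k-X_k)\,\nu_k(X_k'\mid Y_k).$$
This is the law of an ideal sweep for the reversed data $(\pi_{T-t},-c_{T-t},-m_{T-t})$, and the log-weight of that sweep is $-W$. This proves the first assertion of Theorem 3.

Reversal preserves all Lipschitz constants and complexities. The bound on $P(W>1)$ will therefore follow from the bound on $Q(W_N<-1)$.

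### C.2 One transport step

Regard $\phi_k$ as a function of $z=(x/\sqrt h,\zeta)$, where $(x,\zeta)$ is the input of $\Phi_k$. Let $\mu_k$ be the $x$-marginal of the image of $\pi_k\otimes\gamma$ under $\Phi_k^{-1}$.

**Lemma 5.** *There are numbers $\kappa_k$ with $\kappa^2:=\sum_k\kappa_k^2\lesssim C_0/(C_1\ell^3)$ and the following properties. Let $(X,\zeta)\sim\pi_{k-1}\otimes\gamma$ and $(X',\zeta')=\Phi_k(X,\zeta)$. On an extension of the probability space,*

- *(a) there is $D$ with $X'+\sqrt hD\sim\pi_k$ and $\|D\|_\psi\le\kappa_k$;*
- *(b) there is $D^*$ with $X+\sqrt hD^*\sim\mu_k$ and $\|D^*\|_\psi\le\kappa_k$;*
- *(c) $\|\nabla_z\phi_k\|_\psi\le\kappa_k$.*

*Proof.* Let $I=[t_{k-1},t_k]$, and realize $X=\omega_{t_{k-1}}$ with $\omega$ independent of $\zeta$. Let $S_m$, $S_c$ and $S_M$ be the integrals over $I$ of $|m_t(\omega_t)|$, $|c_t(\omega_t)|$ and $1+M(\omega_t)$. Put
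$$u=S_m+\tau L_cS_c+\tau L_c'S_M,\qquad G=\frac u{\sqrt h}+\sqrt h\,(LS_c+L'S_M)+\tau L_c\big(|\zeta|+\sqrt h\,|s_{k-1}(X)|\big).$$

*Displacement.* For $t\in I$ we have $|\omega_t-X|\le S_c+S_m$. Assumption 2 gives
$$|\omega_{t_k}-X-\tau\bar c(X)|\le S_m+\tau L_c'S_M+\tau L_c(S_c+S_m)\le2u .$$
Thus $\tau|\bar c(X)|\le S_c+3u$, and the point $w$ of (2) satisfies
$$\tau L_c|w-X|\le\tau L_c\sqrt h|\zeta|+2u\le2\sqrt hG .$$
Since $X'=X+\tau\bar c(w)$, it follows that
$$|\omega_{t_k}-X'|\le4\sqrt hG,\qquad |X'-X|\le S_c+5\sqrt hG .$$
We take $D=(\omega_{t_k}-X')/\sqrt h$, so that $|D|\le4G$.

*Gradient.* By (2),
$$|\zeta'-\zeta|=\frac\tau{\sqrt h}\Big|\frac{\bar c(X)+\bar c(X')}2-\bar c(w)\Big|\le\frac{\tau L_c}{\sqrt h}\Big(|w-X|+\frac{|X'-X|}2\Big)\le5G .$$
Next insert $s_k(\omega_t)$ and $s_{k-1}(\omega_t)$ between $s_k(X')$ and $s_{k-1}(X)$, and average over $t\in I$. This gives
$$\sqrt h\,|s_k(X')-s_{k-1}(X)|\le\sqrt h\,\big(L|X'-X|+2L(S_c+S_m)+L'S_M\big)\le10G .$$
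Let $H_k(z)=-\log\pi_k(x)+|\zeta|^2/2$, so that $\nabla H_k=(-\sqrt hs_k(x),\zeta)$ and $\phi_k=H_{k-1}-H_k\circ\Phi_k$. Each shear differs from the identity by a $\tau L_c$-Lipschitz map. Hence $\Phi_k-\mathrm{id}$ is $C\tau L_c$-Lipschitz in the coordinates $z$. By the chain rule, almost surely,
$$|\nabla\phi_k|\lesssim\tau L_c|\nabla H_{k-1}(z)|+|\nabla H_{k-1}(z)-\nabla H_k(\Phi_kz)|\lesssim G .$$

*Norms.* For a field $g$ write $[g]_k=\int_I\|g_t\|_{\psi(\pi_t)}\mathrm dt$. By Minkowski's inequality and Lemma 3, (a) and (c) hold with
$$\kappa_k=C\Big(\frac{[m]_k+\tau L_c[c]_k+\tau L_c'[1+M]_k}{\sqrt h}+\sqrt h\,\big(L[c]_k+L'[1+M]_k\big)+\tau L_c\sqrt d\Big).$$
This expression is invariant under reversal. Statement (a) for the reversed step couples $\mu_k$ with $\pi_{k-1}$, which gives (b).

By Cauchy–Schwarz, $\sum_k[g]_k^2\le\bar{\mathcal A}(g)/N$. Therefore
$$\kappa^2\lesssim\frac1N\Big(\frac{\mathcal A+\mathcal C/N^2}h+h\mathcal B+T^2L_c^2d\Big).$$
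We have $h\mathcal B\le\mathcal K\le N$ and $h^{-1}\le C_0L\sqrt d\,\ell+\mathcal B/\mathcal K$. By the definition of $\mathcal K$, the bracket is $\lesssim C_0\ell\mathcal K$. The choice of $N$ finishes the proof. $\square$

### C.3 Proof of Theorem 3

**An enlarged chain.** Draw $Y_0\sim\pi_0*\gamma_h$. For $k=1,\dots,N$, draw the following in order, each with fresh randomness:

- $X_{k-1}\sim\nu_{k-1}(\cdot\mid Y_{k-1})$ and $\zeta_k\sim\gamma$, which determine $X_k'$ and $\phi_k$;
- $D_k$ from the conditional law of $D$ given $(X,\zeta)=(X_{k-1},\zeta_k)$ in Lemma 5;
- $D_k^*$ from the conditional law of $D^*$ given $X=X_{k-1}$;
- $Y_k=X_k'+\sqrt h(\chi_kD_k+\xi_k)$, where $\xi_k\sim\gamma$ and $\chi_k\in\{0,1\}$ is determined by the variables already drawn.

The choice $\chi\equiv0$ extends $Q$, and we keep the name $Q$ for it. Let $Q^1$ be the law for $\chi\equiv1$. By induction and Lemma 5(a), under $Q^1$ the pair $(X_{k-1},Y_{k-1})$ has density $\pi_{k-1}(x)\gamma_h(y-x)$. All bounds of Lemma 5 therefore apply under $Q^1$.

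We work under $Q^1$ until the last step. Write $\mathbb E_k$ for the expectation given all variables up to and including $Y_{k-1}$.

**A lower bound for $\phi_k$.** Put $\xi_k^*=(Y_{k-1}-X_{k-1})/\sqrt h$ and $Z_k=\langle D_k^*,\xi_k^*\rangle$. The function $(\pi_{k-1}\otimes\gamma)e^{\phi_k}=(\pi_k\otimes\gamma)\circ\Phi_k$ is a density with $x$-marginal $\mu_k$. Hence
$$\mathbb E_ke^{\phi_k}=\frac{\mu_k*\gamma_h}{\pi_{k-1}*\gamma_h}(Y_{k-1})=\mathbb E_ke^{Z_k-|D_k^*|^2/2}.$$
The second equality follows from $\mu_k*\gamma_h(y)=\mathbb E\gamma_h(y-X-\sqrt hD^*)$ by expanding the square. Jensen's inequality gives
$$\log\mathbb E_ke^{\phi_k}\ge\mathbb E_kZ_k-\tfrac12\mathbb E_k|D_k^*|^2 .$$
Since $Lh\le1/2$, the conditional law of $(X_{k-1}/\sqrt h,\zeta_k)$ is $\frac12$-strongly log-concave. Lemma 2 gives
$$\log\mathbb E_ke^{\phi_k}\le\mathbb E_k\phi_k+U_k,\qquad U_k:=\log\mathbb E_ke^{3|\nabla\phi_k|^2}\ge0 .$$
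Combining the two bounds,
$$\phi_k\ge(\phi_k-\mathbb E_k\phi_k)-(Z_k-\mathbb E_kZ_k)+Z_k-\tfrac12\mathbb E_k|D_k^*|^2-U_k .\tag{7}$$

**Summation.** The first two terms of (7) are martingale differences. The third is a martingale difference in reverse order. Indeed, $\xi_k^*$ is a standard Gaussian independent of $X_{k-1}$, and the variables drawn after $X_{k-1}$ depend on the past only through $X_{k-1}$. So $\xi_k^*$ is independent of $(D_k^*,Z_{k+1},\dots,Z_N)$, and $\mathbb E[Z_k\mid Z_{k+1},\dots,Z_N]=0$.

Let $p=3\ell$. Lemma 2, applied conditionally, and Lemma 5 give
$$\|\phi_k-\mathbb E_k\phi_k\|_p+\|Z_k\|_p\lesssim p\kappa_k,\qquad \big\|\mathbb E_k|D_k^*|^2\big\|_p+\big\||D_k|^2\big\|_p\lesssim p\kappa_k^2 .$$
Since $3\kappa_k^2\le1$, Jensen's inequality gives $\mathbb Ee^{U_k/(3\kappa_k^2)}\le\mathbb Ee^{|\nabla\phi_k|^2/\kappa_k^2}\le2$. Thus $\|U_k\|_p\lesssim p\kappa_k^2$.

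Sum (7) over $k\le j$ and apply Lemma 1(2) to the three martingales. We obtain
$$\|\max(-W_j,0)\|_p\lesssim p^{3/2}\kappa+p\kappa^2,\qquad \Big\|\sum_{k\le N}|D_k|^2\Big\|_p\lesssim p\kappa^2 .$$
For $C_1$ large, both norms are at most $1/e$. By Markov's inequality, the event
$$B=\{W_j<-1\}\cup\Big\{\sum_{k\le N}|D_k|^2>1\Big\}$$
satisfies $Q^1(B)\le2e^{-3\ell}$.

**Return to $Q$.** Let $Q'$ be the law for $\chi_k=\mathbf 1\{\sum_{i\le k}|D_i|^2>1\}$. The measures $Q$ and $Q'$ coincide on $B^c$, so $Q(B)=Q'(B)$. With $\xi_k$ denoting the noise under $Q^1$,
$$\frac{\mathrm dQ'}{\mathrm dQ^1}=\exp\Big(-\sum_k(1-\chi_k)\big(\langle D_k,\xi_k\rangle+\tfrac12|D_k|^2\big)\Big).$$
Its square is a mean-one exponential martingale multiplied by $\exp(\sum_k(1-\chi_k)|D_k|^2)\le e$. By Cauchy–Schwarz,
$$Q(W_j<-1)\le Q'(B)\le\sqrt{2e\cdot e^{-3\ell}}\le e^{-\ell}.\qquad\square$$

## D Analysis of the Score-Only Test

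The pointwise bound on $F_k''$ is of order $Lhd$. The next lemma shows that it typically has the smaller order $Lh\sqrt d$.

**Lemma 6.** *Let $\nabla g$ be $\beta$-Lipschitz, with $|\nabla g(0)|\le\vartheta:=\beta\sqrt d\le1/(C_0\ell)$. Let $a,b$ be independent with density proportional to $e^g\gamma$, and let $F(\theta)=g(a\cos\theta+b\sin\theta)$. Then*
$$\Pr\Big(\int_0^{\pi/2}(F'')^2\,\mathrm d\theta>1\Big)\le2e^{-\ell}.$$

*Proof.* First let $a,b$ be standard Gaussians. For fixed $\theta$, the point $z=a\cos\theta+b\sin\theta$ and its derivative $\dot z$ are independent standard Gaussians. Also $\|\nabla g(z)\|_\psi\lesssim\vartheta$. By Rademacher's theorem, $H=\nabla^2g(z)$ exists for a.e. $(a,b,\theta)$, and
$$F''=V_1+V_2,\qquad V_1=\dot z^\top H\dot z-\operatorname{tr}H,\qquad V_2=\operatorname{tr}H-\langle z,\nabla g(z)\rangle .$$

Let $|u|\le1/(C\vartheta)$. Diagonalizing $H$ gives $\mathbb E[e^{uV_1}\mid z]\le e^{2u^2\vartheta^2}$. For $V_2$, change variables by the bi-Lipschitz bijection $z\mapsto z+u\nabla g(z)$, and use $\log\det(I+uH)\ge u\operatorname{tr}H-u^2\vartheta^2$:
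$$1=\mathbb E\Big[\det(I+uH)\,e^{-u\langle z,\nabla g\rangle-u^2|\nabla g|^2/2}\Big]\ge e^{-u^2\vartheta^2}\,\mathbb Ee^{uV_2-u^2|\nabla g|^2/2}.$$
By Cauchy–Schwarz, $\mathbb Ee^{uV_2/2}\le\big(e^{u^2\vartheta^2}\mathbb Ee^{u^2|\nabla g|^2/2}\big)^{1/2}\lesssim1$.

These bounds hold for both signs of $u$, so $\|F''(\theta)\|_{2\ell}\lesssim\ell\vartheta\le1/C_0$. For $C_0$ large, Minkowski's inequality gives $\|\int(F'')^2\|_\ell\le e^{-2}$. The event in the statement therefore has Gaussian probability at most $e^{-2\ell}$.

The actual law of $a$ has density at most $e^{g-\mathbb E_\gamma g}$ with respect to $\gamma$. By Lemma 2, the second moment of this density is at most $\mathbb E_\gamma e^{12|\nabla g|^2}\le2$. The same holds for $b$, and Cauchy–Schwarz finishes the proof. $\square$

Call a sweep *good* if the following hold, with a suitable universal $C$ in the last condition:

1. $|W|\le1$;
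2. $h|s_k(Y_k)|^2\le d$ and $\int_0^{\pi/2}(F_k'')^2\le1$ for $1\le k<N$;
3. $L|X_0-\bar x|^2$ and $L|X_N'-\bar x|^2$ are at most $C\mathcal K^2\ell$.

**Lemma 7.** *Under each of $Q$ and $P$, a sweep fails to be good with probability $\lesssim Ne^{-\ell}$. If two sweeps are good, then conditionally on them $|\mathbb E\,\mathrm{clip}\,\hat\Delta-\Delta|\le e^{-\ell}$.*

*Proof.* By Theorem 3, every event $A$ satisfies
$$Q(A)\le e\,(e^{W_k}Q)(A)+e^{-\ell}\quad(k\le N),\qquad P(A)\le e\,Q(A)+e^{-\ell}.\tag{8}$$
It thus suffices to treat $Q$. Condition 1 follows from Theorem 3 and (8) with $k=N$. Condition 3 follows from Lemma 3 and (8), because $X_0\sim\pi_0$ under $Q$ and $X_N'\sim\pi_T$ under $P$.

For condition 2, apply Section C.1 to the first $k$ steps. Under $e^{W_k}Q$ we have $X_k'\sim\pi_k$. So, given $Y_k$, the points $X_k'$ and $X_k$ are independent with law $\nu_k(\cdot\mid Y_k)$. Equivalently, $a_k$ and $b_k$ are independent with density proportional to $e^{g_k}\gamma$.

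Under the same measure, $|s_k(Y_k)|\le|s_k(X_k')|+L\sqrt h|\xi_k|$ has $\psi$-norm $\lesssim\sqrt{Ld}$. Hence $h|s_k(Y_k)|^2>d$ has probability at most $2e^{-1/(CLh)}\le2e^{-\ell}$. Outside this event,
$$|\nabla g_k(0)|\le Lh^{3/2}|s_k(Y_k)|\le Lh\sqrt d,$$
and Lemma 6 applies with $\beta=Lh$. Now (8) and a union bound over $k$ prove the first claim.

For the second claim, consider an integrand $G$ on an interval of length at most $2$, divided into $n$ cells. By Cauchy–Schwarz on each cell, the squared ranges of the $n$ terms of the Riemann sum add up to at most $8n^{-3}\int(G')^2$. For good sweeps, the endpoint integrands satisfy $|G'|\le L|x-x^\circ|^2\lesssim\mathcal K^2\ell$. The squared ranges of all terms in $\hat\Delta$ thus add up to
$$\lesssim\frac N{n_1^3}+\frac{\mathcal K^4\ell^2}{n_2^3}\lesssim\frac1{C_1^3\ell}.$$
Hoeffding's inequality gives $\Pr(|\hat\Delta-\Delta|>u)\le2e^{-\ell u^2}$. Since $|\Delta|\le2$, clipping changes the mean by at most $\int_1^\infty2e^{-\ell u^2}\mathrm du\le e^{-\ell}$. $\square$

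## E Proof of Theorem 2

**Step 1: ideal sweeps.** Suppose that all sweeps are ideal, and condition on a good pilot. By the Poisson generating function, a given sweep is accepted with probability
$$a=\exp(\mathbb E\,\mathrm{clip}\,\hat\Delta-3).$$
Put $q=e^{-3-W^\circ}\in[e^{-4},e^{-2}]$. By Lemma 7, on good sweeps $a\,\mathrm dQ=qe^{\theta}\mathrm dP$ with $|\theta|\le e^{-\ell}$. The same lemma bounds the mass of the other sweeps, so
$$\int|a\,\mathrm dQ-q\,\mathrm dP|\lesssim Ne^{-\ell}.$$
Each trial therefore succeeds with probability at least $1/100$, and an accepted sweep has law within TV distance $CNe^{-\ell}$ of $P$.

The trials are independent given the pilot, so they all fail with probability at most $e^{-\ell}$. The sum of the $J$'s is dominated by a Poisson variable of mean $606\ell$, which exceeds $2000\ell$ with probability at most $e^{-\ell}$. After adding the probability of a bad pilot, the selected point is within TV distance $CNe^{-\ell}$ of $\pi_T$.

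**Step 2: initialization.** Keep the proximal steps exact. By (6) and data processing, the KL divergence to $\pi_0$ after the first initialization step is at most $2R^2/h_0\le e^{\ell}$. Since $\lambda h_0\le1$, Lemma 1(3) shows that each later step multiplies it by at most $e^{-\lambda h_0}$. After $N_0$ steps it is at most $e^{-2\ell}$. By Pinsker's inequality, this initialization adds a TV error of at most $e^{-\ell}$ per sweep.

**Step 3: inexact proximal steps.** We check (5) along the process of Step 2. In a good sweep it follows from condition 2.

During initialization, every iterate satisfies $\mathbb E|s_0(X)|^2\lesssim Le^\ell$. For $X\sim\rho_0$, this follows from $\mathbb E|s_0(X)|^2\le4Ld+8L^2R^2$. For later iterates, the Donsker–Varadhan inequality and Lemma 3 give $\mathbb E|s_0(X)|^2\le\frac83L(e^\ell+d)$. Thus $h_0\mathbb E|s_0(Y)|^2\lesssim e^\ell$ for $Y=X+\sqrt{h_0}\,\xi$. By Markov's inequality, (5) fails with probability $\lesssim e^{-\ell}$ per step.

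Couple the exact and implemented steps until their first disagreement. Since $N_0\le N$, there are $\lesssim\ell N$ steps in all. The point selected by the actual algorithm is therefore within TV distance
$$C\ell Ne^{-\ell}\le e^{-\ell/2}$$
of $\pi_T$, provided that $C_2$ is large.

**Step 4: reverse KL.** Let $b=Re^{\ell/8}$, let $\mu$ be the law of the projected point, and let $Z\sim\pi_T$. A maximal coupling gives
$$\mathcal W_2(\mu,\pi_T)\le2be^{-\ell/4}+\|(|Z|-b)_+\|_2\le2be^{-\ell/4}+R^2/b=3Re^{-\ell/8}.$$
By Lemma 4, for $C_2$ large,
$$\mathrm{KL}(\rho\|\pi_T)\le\frac{108\,LdR^2e^{-\ell/4}}{\varepsilon^2}+\frac{\varepsilon^2}2\le\varepsilon^2 .$$

**Step 5: cost.** There are $O(\ell)$ sweeps. Each has $O(N)$ steps including initialization, and each step makes $O(\ell)$ queries. This gives $O(\mathcal K\ell^6)$ queries.

There are at most $2000\ell$ estimates $\hat\Delta$, each costing $O(Nn_1+n_2)$. Their total cost is $O(\mathcal K^{4/3}\ell^{20/3})$, which proves the first bound.

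If unnormalized log-densities are available, their additive constants cancel in $W-W^\circ$. Then $\Delta$ is computed exactly with $O(N)$ evaluations per sweep, and the total is $O(\mathcal K\ell^6)$. $\square$
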